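# Downgrading the 1-center is polynomial for treewidth two and NP-hard on subdivisions of $K_4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the downgrading 1-center problem the vertex weights of a network are increased, subject to upper bounds and a linear budget constraint, so that the optimal value of the vertex 1-center problem becomes as large as possible. Gassner solved this problem on trees and showed that it is $\mathcal{NP}$-hard on general graphs. We determine its complexity for every class of connected graphs that is closed under subdividing edges. If all graphs of the class have treewidth at most two, the problem is solvable in polynomial time for arbitrary positive edge lengths. Otherwise it is strongly $\mathcal{NP}$-hard. In particular, it is strongly $\mathcal{NP}$-hard on subdivisions of $K_4$, which have only three edges more than a tree. The algorithm is based on a decomposition theorem for additively weighted farthest-site Voronoi diagrams in graphs of treewidth two. The same classification is obtained for the inverse vertex 1-center problem with variable vertex weights and linear costs.

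**Keywords:** location problem, vertex center, downgrading, inverse optimization, series-parallel graph, farthest-site Voronoi diagram, complexity dichotomy.

## 1 Introduction

A downgrading problem measures how vulnerable a network is. An adversary spends a budget on changing the data, a planner then solves an optimization problem on the changed network, and the adversary wants the planner's optimum to be as bad as possible. Gassner [7] introduced this model for the 1-center problem with variable vertex weights. She gave an $\mathcal O(n^2)$ time algorithm for trees and showed strong $\mathcal{NP}$-hardness for general graphs. We ask where, between these two extremes, the problem becomes hard.

The algorithm for trees relies on the fact that at most two weights have to be changed. This already fails on cycles. The usual dynamic programs for tree-like graphs do not apply either, because arbitrarily many modified vertices on one side of a two-vertex separator may be needed on the other side. We show that this difficulty can be overcome in all series-parallel networks, and that it leads to $\mathcal{NP}$-hardness on the subdivisions of any other graph.

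### 1.1 Related problems

Other modification problems in location theory include downgrading the 1-median in the plane (Gassner [8]), upgrading the 1-center of a tree by shortening edges (Sepasian [14]), finding most vital elements for the 1-median and the 1-center (Bazgan, Toubaline and Vanderpooten [2]), and downgrading edges in the maximal covering problem (Baldomero-Naranjo, Kalcsics and Rodríguez-Chía [1]). The inverse 1-center problem with variable vertex weights was solved on trees by Nguyen and Anh [13]. For the downgrading problem of [7] we know of no earlier polynomial algorithm on outerplanar or series-parallel graphs, and of no earlier hardness result for bounded treewidth.

Downgrading the 1-center amounts to covering the vertices by complements of balls. Dragan, Ducoffe, Habib and Viennot [5] study such covers, with all radii equal to the radius of the graph, under the name *radius certificates*. They show that finding a smallest one is equivalent to set cover. Covering by the balls themselves behaves differently from our problem. For example, Gurevich, Stockmeyer and Vishkin [11] solve a covering location problem in polynomial time on trees with a bounded number of additional edges.

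Data structures for farthest-point queries were given by Bose et al. [3] for cacti and by Grimm [9] for two-terminal series-parallel networks. Grimm transfers a query to a virtual edge between two terminals, and the projections in Section 3.1 are the same device. The general plan of a dynamic program that guesses small separators of the Voronoi diagram of an unknown optimal solution is also known; see Marx and Pilipczuk [12] for nearest-site diagrams in planar graphs. Our structural contribution is that, for farthest-site diagrams and treewidth two, cuts through two cells are always sufficient, and that they can be taken from a polynomial family which depends only on the network.

### 1.2 Organization and contribution of this paper

Let $G=(V,E)$ be a graph with edge lengths $\ell_e>0$, shortest distances $d$ and vertex weights $w_v>0$. The optimal value of the vertex 1-center problem is

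$$z(w)=\min_{x\in V}\max_{v\in V} w_v\,d(v,x),$$

and a vertex $x$ attaining the minimum is a 1-center. Given costs $c_v>0$, bounds $u_v\ge 0$ and a budget $B\ge0$, the problem Down1Center asks for

$$\max\Big\{z(w+\delta)\;\Big|\;\delta\in\mathbb R^V,\ 0\le\delta\le u,\ \sum_{v\in V}c_v\delta_v\le B\Big\}.$$

Our main result is the following.

**Theorem 1.1.** *Let $\mathcal G$ be a class of connected graphs that is closed under subdividing edges. If every graph in $\mathcal G$ has treewidth at most two, then Down1Center can be solved in polynomial time on $\mathcal G$. Otherwise Down1Center is strongly $\mathcal{NP}$-hard on $\mathcal G$.*

Closure under subdivision means that the class restricts the shape of the network but not the number of customers along a road. The polynomial case includes all cacti, outerplanar graphs and series-parallel graphs, and all connected graphs with $|E|\le |V|+1$. The hard case includes planar graphs of treewidth three and maximum degree three with $|E|=|V|+2$.

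Section 2 reformulates Down1Center as a covering problem. Section 3 proves the decomposition theorem. Section 4 contains the hardness proof (Subsection 4.1) and the algorithm (Subsection 4.2), which together give Theorem 1.1. Section 5 transfers the classification to the inverse 1-center problem.

### 1.3 Notation

Input graphs are simple and connected and have $n=|V|\ge3$ vertices. All input numbers are integers, which can be achieved for rational data by scaling.

A *2-tree* is obtained from a triangle by repeatedly adding a new vertex adjacent to both ends of an existing edge. It has $n-2$ triangles. We use the standard fact that the following are equivalent: $G$ has treewidth at most two; $G$ contains no subdivision of $K_4$; $G$ is a spanning subgraph of a 2-tree. Such a 2-tree can be found in linear time (Wald and Colbourn [16]).

## 2 Anti-domination as a covering problem

Fix a threshold $L>0$. Following [7], a vertex $v$ *anti-dominates* $x$ if $(w_v+\delta_v)d(v,x)\ge L$. Thus $z(w+\delta)\ge L$ holds if and only if every vertex is anti-dominated.

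A *site* is a pair $\sigma=(v,r)$ of a vertex $v$ and a positive integer radius $r$. It *covers* $x$ if $d(v,x)\ge r$. A set of sites is a *cover* if each vertex is covered by one of them. In the *covering problem* we are given a set $\Sigma$ of sites with costs $\kappa(\sigma)\ge0$, and we look for a cover $S\subseteq\Sigma$ of minimum total cost $\kappa(S)$. Define

$$\Sigma(L)=\{(v,r)\mid r=d(v,x)\text{ for some }x\ne v,\ (w_v+u_v)r\ge L\},\qquad \kappa_L(v,r)=c_v\max\Big\{0,\frac Lr-w_v\Big\}.$$

Note that $|\Sigma(L)|\le n^2$.

**Lemma 2.1.** *The minimum of $\sum_v c_v\delta_v$ subject to $0\le\delta\le u$ and $z(w+\delta)\ge L$ equals the minimum of $\kappa_L(S)$ over all covers $S\subseteq\Sigma(L)$. Here the minimum of the empty set is $\infty$.*

*Proof.* Let $\delta$ satisfy the constraints. For each $v$ that anti-dominates some vertex, choose the site $(v,r)$, where $r$ is the smallest distance from $v$ to such a vertex. This site belongs to $\Sigma(L)$ and costs at most $c_v\delta_v$, and the chosen sites form a cover.

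Conversely, given a cover $S$, let $\delta_v$ be the maximum of $0$ and the numbers $L/r-w_v$ with $(v,r)\in S$. Then $\delta$ satisfies the constraints and costs at most $\kappa_L(S)$. □

In a tree every cover contains a cover with two sites [7, Lemma 2.4]. In an even cycle with unit lengths, on the other hand, a site of radius $n/2$ covers a single vertex, so $n$ such sites are needed. The next section shows that in graphs of treewidth two the number two still bounds how many sites have to be shared between the parts of a suitable decomposition.

## 3 Farthest sites in graphs of treewidth two

Throughout this section $G$ has treewidth at most two and $S$ is a fixed cover.

### 3.1 Projections onto edges and triangles

Complete $G$ to a 2-tree and give every edge $(s,t)$ of the 2-tree the length $d(s,t)$. No distance changes, and every edge is now a shortest path. Double all lengths and radii. Finally, replace every edge by a path of the same length consisting of unit edges, and call the resulting graph $N$. This graph is needed only for the analysis.

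The vertices of $N$ are called *points* and its edges are called *steps*. The words vertex, edge and triangle refer to the 2-tree. An edge is identified with its path in $N$, including both ends. All edges have even length, so $N$ is bipartite and $V$ lies in one colour class. A site $\sigma=(v,r)$ is regarded as lying at $v$, and notation defined for vertices is also applied to sites.

The three sides of a triangle $T$ form a cycle $C_T$ in $N$. Two facts follow by induction on the construction of a 2-tree.

- For every edge $e$, the components of $N-e$ correspond one-to-one to the triangles with side $e$. The component $D(T,e)$ corresponding to $T$ contains $C_T\setminus e$.
- Let $A(T,e)$ be the union of the components of $N-e$ other than $D(T,e)$. As $e$ runs over the three sides of $T$, the possibly empty sets $A(T,e)$ partition $N\setminus C_T$.

In particular, for different sides $e,e'$ of $T$,

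$$A(T,e')\subsetneq D(T,e). \tag{1}$$

We say that $e$ *separates* two points if no component of $N-e$ contains both. This includes the case that one of them lies on $e$. If $e$ separates a vertex $v$ from a point $x$, then every path from $v$ to $x$ contains an end of $e$.

Let $e=(s,t)$ have length $\ell$, and put $\tau_e(x)=d(x,s)-d(x,t)$. This is an even number between $-\ell$ and $\ell$, and each such number is attained by exactly one point of $e$. The *projection* $\pi_e(x)$ is the point of $e$ with the same value of $\tau_e$ as $x$. Adjacent points have equal or adjacent projections. Put

$$h_e(x)=d(x,s)-d(\pi_e(x),s)=d(x,t)-d(\pi_e(x),t).$$

For a vertex $v$ and a point $y\in e$ we have $d(v,y)=\min\{d(v,s)+d(s,y),\,d(v,t)+d(t,y)\}$. This has two consequences. First, for every point $x$,

$$d(v,x)\le d(v,\pi_e(x))+h_e(x),\quad\text{with equality if $e$ separates $v$ from $x$.} \tag{2}$$

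Second, let $\operatorname{peak}_e(v)$ be the point of $e$ at which $\tau_e$ equals $-\tau_e(v)$. Then every step along $e$ towards $\operatorname{peak}_e(v)$ increases the distance from $v$ by one.

Choose pairwise different numbers $\varepsilon_\sigma\in[0,1)$, and for $\sigma=(v,r)\in S$ define

$$g_\sigma(x)=d(v,x)-r+\varepsilon_\sigma .$$

For every point $x$ there is a unique site $\varphi(x)\in S$ that maximizes $g_\sigma(x)$. We call it the *farthest site* of $x$. The sets $\varphi^{-1}(\sigma)$ are the cells of the additively weighted farthest-site Voronoi diagram. A site $\sigma$ covers a vertex $x$ if and only if $g_\sigma(x)\ge0$. Hence every vertex is covered by its farthest site.

**Lemma 3.1.** *Let $x$ be a point and $e$ an edge. Let $y$ lie on the subpath of $e$ from $\pi_e(x)$ to $\operatorname{peak}_e(\varphi(x))$, ends included. If $e$ separates $\varphi(y)$ from $x$, then $\varphi(y)=\varphi(x)$.*

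*Proof.* Write $\sigma=\varphi(x)$, $\gamma=\varphi(y)$ and $p=\pi_e(x)$. By (2) and the position of $y$,

$$g_\sigma(x)\le g_\sigma(p)+h_e(x)=g_\sigma(y)-d(p,y)+h_e(x).$$

By the equality case of (2) and the triangle inequality,

$$g_\gamma(x)=g_\gamma(p)+h_e(x)\ge g_\gamma(y)-d(p,y)+h_e(x).$$

Since $g_\gamma(y)\ge g_\sigma(y)$, we obtain $g_\gamma(x)\ge g_\sigma(x)$, and so $\gamma=\sigma$. □

We will often use this lemma with $y=\pi_e(x)$.

For a triangle $T$ define $\pi_T(x)=x$ if $x\in C_T$, and $\pi_T(x)=\pi_e(x)$ if $x\in A(T,e)$. An *arc* is a nonempty set of consecutive points of $C_T$, possibly the whole cycle. For a vertex $v$, let $\bar v$ be the point of the even cycle $C_T$ that is opposite to $\pi_T(v)$.

**Lemma 3.2.** *Let $e$ be a side of a triangle $T$.*

*(a) The distance between two points of $C_T$ equals their distance along $C_T$.*

*(b) If $x\in A(T,e)$ and $p\in C_T$, then $d(x,p)\ge h_e(x)+d(\pi_T(x),p)$. Equality holds if $p$ is not an inner point of $e$.*

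*(c) We have $\pi_e(\pi_T(x))=\pi_e(x)$ for every point $x$, and $\pi_e(\bar v)=\operatorname{peak}_e(v)$ for every vertex $v$.*

*(d) If a subpath $Q$ of $e$ contains an end of $e$, then $\{p\in C_T\mid\pi_e(p)\in Q\}$ is an arc.*

*Proof.* Let $e=(s,t)$ have length $\ell$.

(a) A path that leaves $C_T$ does so at one end of a side and returns at the other end. This detour can be replaced by the side, which is a shortest path.

(b) Every path from $x$ to $p$ contains $s$ or $t$. Hence $d(x,p)-h_e(x)$ is the length of a shortest walk from $\pi_e(x)$ to $p$ that visits $s$ or $t$. If $p$ is not an inner point of $e$, every walk from $\pi_e(x)$ to $p$ does so.

(c) The points $s$ and $t$ are not inner points of any side. Therefore (b) gives $\tau_e(\pi_T(x))=\tau_e(x)$. By (a), the distances from $s$ to two opposite points of $C_T$ add up to $|C_T|/2$, and the same holds for $t$. Thus $\tau_e(\bar v)=-\tau_e(\pi_T(v))=-\tau_e(v)$.

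(d) Along $e$ from $s$ to $t$, the function $\tau_e$ increases from $-\ell$ to $\ell$. Let the other path of $C_T$ from $t$ to $s$ have length $\lambda$. By (a), after $j$ steps on this path $\tau_e$ has the value $\max\{-\ell,\min\{\ell,\lambda-2j\}\}$, which is nonincreasing in $j$. The claim follows. □

### 3.2 Pockets

Let $e$ be a side of $T$. A point $y\in e$ is *outer* for $(T,e)$ if $\varphi(y)$ lies in $A(T,e)$. If $y$ is not outer, then $e$ separates $\varphi(y)$ from every point of $e\cup A(T,e)$. In that case Lemma 3.1 shows that all points of $e\cup A(T,e)$ with projection $y$ have the farthest site $\varphi(y)$. At outer points this may fail, and we will avoid cutting there.

Let $I$ be a maximal subpath of $e$ that consists of outer points. The set

$$P=\{p\in C_T\mid \pi_e(p)\in I\}$$

is called a *pocket* of $T$ at $e$, and $I$ is its *base*. For $p\in P$ the edge $e$ separates $\varphi(\pi_e(p))$ from $p$. So Lemma 3.1 yields

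$$\varphi(p)=\varphi(\pi_e(p))\in A(T,e)\qquad\text{for all }p\in P. \tag{3}$$

By Lemma 3.2(d), and because adjacent points have equal or adjacent projections, the components of $C_T\setminus P$ are exactly the preimages in $C_T$ of the components of $e\setminus I$ under $\pi_e$.

The next lemma says that pockets neither overlap nor cross.

**Lemma 3.3.** *Let $T$ be a triangle.*

*(a) Let $e\ne e'$ be sides of $T$, let $P'$ be a pocket at $e'$, and let $y\in e$ be a point with $\varphi(y)\notin D(T,e)$. Then $\pi_e(P')$ is contained in one component of $e-y$.*

*(b) If $P$ and $P'$ are different pockets of $T$, then $P'$ is contained in one component of $C_T\setminus P$.*

*Proof.* (a) Let $p\in P'$. By (3) and (1), $\varphi(p)$ lies in $D(T,e)$, so $\varphi(p)\ne\varphi(y)$. Since $p\in e\cup D(T,e)$, the edge $e$ separates $\varphi(y)$ from $p$. By Lemma 3.1, the points $\pi_e(p)$ and $\operatorname{peak}_e(\varphi(p))$ therefore lie in the same component of $e-y$.

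This also applies to $p'=\pi_{e'}(p)$, which belongs to the base $I'$ of $P'$. By (3) we have $\varphi(p')=\varphi(p)$. Hence $\pi_e(p)$ and $\pi_e(p')$ lie in the same component of $e-y$. Finally, $\pi_e(I')$ is connected and avoids $y$, so this component does not depend on $p$.

(b) Let $P$ be a pocket at $e$ with base $I$. It suffices to show that $\pi_e(P')$ lies in one component of $e\setminus I$. If $P'$ is also a pocket at $e$, then $\pi_e(P')$ is its base, which is connected and disjoint from $I$. Otherwise apply (a) to every $y\in I$. □

### 3.3 A decomposition with two shared sites

An arc $R$ of $C_T$ is *admissible* if each pocket of $T$ is either contained in $R$ or disjoint from $R$. A *region* is a set of the form $\pi_T^{-1}(R)$ for a triangle $T$ and an admissible arc $R$. Taking $R=C_T$ shows that the set of all points is a region.

**Lemma 3.4.** *Every region $X$ satisfies $|\varphi(X)\cap\varphi(N\setminus X)|\le2$.*

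*Proof.* Let $X=\pi_T^{-1}(R)$ with $R$ admissible. We may assume that $R\neq C_T$. Then exactly two steps of $C_T$ have one end in $R$ and the other end outside $R$. We call them boundary steps.

A step on a side $e$ of $T$ is said to *carry* the site $\sigma$ in either of the following cases:

- both of its ends have the farthest site $\sigma$;
- exactly one of its ends is outer for $(T,e)$, and the other end has the farthest site $\sigma$.

Two points of $e$ with the same farthest site are both outer or both not outer. So each step carries at most one site.

We first prove an auxiliary statement.

(∗) *If $p\in e$ is not outer for $(T,e)$ and $\sigma=\varphi(p)$, then every step of a shortest path in $C_T$ from $p$ to $\bar\sigma$ carries $\sigma$.*

Let $q$ lie on such a path. Since $\bar\sigma$ is opposite to $\pi_T(\sigma)$, Lemma 3.2(a) gives

$$d(\pi_T(\sigma),q)=d(\pi_T(\sigma),p)+d(p,q).$$

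The site $\sigma$ lies at a corner of $T$ or in $A(T,e')$ for a side $e'\ne e$. In the latter case Lemma 3.2(b), applied to $e'$, holds with equality at $p$. In both cases we get $g_\sigma(q)\ge g_\sigma(p)+d(p,q)$. No function $g_\gamma$ increases by more than $d(p,q)$ from $p$ to $q$. Hence $\varphi(q)=\sigma$, which proves (∗).

Now let $\sigma$ be a site carried by neither boundary step, and let $\varphi(x)=\sigma$. We show that

$$x\in X\iff\bar\sigma\in R .$$

The right-hand side does not depend on $x$, so this proves the lemma. Choose a side $e$ with $x\in e\cup A(T,e)$, and let $p=\pi_T(x)=\pi_e(x)$. We have to show that $p\in R$ if and only if $\bar\sigma\in R$.

*Case 1: $p$ is not outer for $(T,e)$.* Lemma 3.1 gives $\varphi(p)=\sigma$. By (∗), $p$ is joined to $\bar\sigma$ by a path in $C_T$ without boundary steps.

*Case 2: $p$ lies in the base $I$ of a pocket $P$ at $e$.* If $\operatorname{peak}_e(\sigma)\in I$, then $\bar\sigma\in P$ by Lemma 3.2(c), and we are done because $R$ is admissible.

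Otherwise the subpath of $e$ from $p$ to $\operatorname{peak}_e(\sigma)$ leaves $I$ by a step from some $y\in I$ to some $y'\notin I$. The point $y'$ is not outer, so $e$ separates $\varphi(y')$ from $x$. Lemma 3.1 gives $\varphi(y')=\sigma$. Thus the step $yy'$ carries $\sigma$. By (∗), so does every step of a shortest path in $C_T$ from $y'$ to $\bar\sigma$. It follows that $y\in R$ if and only if $\bar\sigma\in R$. Since $p$ and $y$ both belong to $P$, we also have $p\in R$ if and only if $y\in R$. □

It remains to show that regions can be divided further. If a pocket prevents this in the current triangle, we describe the same region from a neighbouring triangle.

**Lemma 3.5.** *Let $X$ be a region on which $\varphi$ is not constant. Then there are a triangle $T$ and disjoint admissible arcs $R_1,R_2$ of $C_T$ such that $R_1\cup R_2$ is an arc and $X=\pi_T^{-1}(R_1\cup R_2)$.*

*Proof.* Let $X=\pi_T^{-1}(R)$ with $R$ admissible, and list the points of $R$ as $p_1,\dots,p_k$ along the cycle. If $R=C_T$ and $C_T$ is not a pocket, start the list so that no pocket contains both $p_1$ and $p_k$. This is possible because different pockets are disjoint.

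*Case 1: no pocket contains both $p_1$ and $p_k$.* If $k=1$, then $p_1$ is not outer on any side containing it, and $\varphi$ is constant on $X$ by Lemma 3.1. Hence $k\ge2$.

If $p_1$ lies in no pocket, let $R_1=\{p_1\}$, which is admissible. Otherwise let $P\subseteq R$ be the pocket containing $p_1$, let $p_j$ be its last point in the list, and put $R_1=\{p_1,\dots,p_j\}$. Then $j<k$. Both ends of $R_1$ lie in $P$, so every component of $C_T\setminus P$ is contained in $R_1$ or disjoint from it. By Lemma 3.3(b), $R_1$ is admissible. In either situation $R_2=R\setminus R_1$ is an admissible arc as well, and we are done.

*Case 2: a pocket $P$ at a side $e$, with base $I$, contains $p_1$ and $p_k$.* If $R=C_T$, then $P=C_T$ and $I=e$. In this situation let $Q=\emptyset$ and let $y$ be any point of $e$. If $R\ne C_T$, then $C_T\setminus R$ is a component of $C_T\setminus P$, and hence the preimage of a component $Q$ of $e\setminus I$. In this situation let $y\in I$ and $y'\in Q$ be adjacent. In both situations Lemma 3.2(c) gives

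$$X=\{x\mid \pi_e(x)\notin Q\}.$$

Since $y$ is outer for $(T,e)$, there is a triangle $T'\ne T$ with side $e$ such that $\varphi(y)\in D(T',e)$. Put

$$R'=\{p\in C_{T'}\mid\pi_e(p)\notin Q\}.$$

By Lemma 3.2(c) and (d), $R'$ is an arc and $X=\pi_{T'}^{-1}(R')$.

We claim that $R'$ is admissible. This is clear if $Q=\emptyset$, so let $Q\neq\emptyset$.

- The point $y$ is not outer for $(T',e)$. Hence the base of a pocket of $T'$ at $e$ avoids $y$, and is therefore contained in $Q$ or disjoint from $Q$.
- The point $y'$ is not outer for $(T,e)$, so $\varphi(y')\notin D(T',e)$. By Lemma 3.3(a), the projection onto $e$ of any other pocket of $T'$ lies in one component of $e-y'$. So it too is contained in $Q$ or disjoint from $Q$.

This proves the claim, and we repeat the argument with $(T',R')$ in place of $(T,R)$.

The point $y$ lies in no pocket of $T'$ at $e$. If $Q=\emptyset$, this shows that $C_{T'}$ is not a pocket at $e$. If $Q\ne\emptyset$, then $y$ is an end of the arc $R'$. In both situations Case 2 can occur again only at a side $e'\ne e$ of $T'$. It then leads to a triangle $T''$ with

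$$D(T'',e')\subseteq A(T',e')\subsetneq D(T',e).$$

These sets decrease strictly, so Case 1 is reached after finitely many repetitions. □

We now return to the vertex set. For each triangle $T$, order the vertices cyclically by the position of $\pi_T(v)$ on $C_T$, breaking ties arbitrarily. These orders do not depend on $S$. They can be computed in $\mathcal O(n^3)$ time without constructing $N$, because $\pi_e(v)$ has distance $(\ell+\tau_e(v))/2$ from the end $s$ of an edge $e=(s,t)$ of length $\ell$. For every arc $R$, the set $V\cap\pi_T^{-1}(R)$ is empty or an interval of the cyclic order of $T$.

Start with the region consisting of all points and apply Lemma 3.5 until $\varphi$ is constant on every part. Intersect all regions with $V$, and omit the divisions in which one part contains no vertex. Together with Lemma 3.4 this gives the decomposition theorem.

**Theorem 3.6.** *Let $G$ have treewidth at most two and positive edge lengths. In $\mathcal O(n^3)$ time one can compute $n-2$ cyclic orders of $V$ with the following property. For every cover $S$ there are a map $\varphi:V\to S$, where $\varphi(x)$ covers $x$, and a rooted binary tree of nonempty subsets of $V$ such that:*

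1. *the root is $V$, and $\varphi$ is constant on every leaf;*
2. *every inner node is the disjoint union of its two children, and these three sets are intervals of the same cyclic order;*
3. *every node $X$ satisfies $|\varphi(X)\cap\varphi(V\setminus X)|\le2$.*

## 4 The complexity of downgrading the 1-center

### 4.1 NP-hardness proof for subdivisions of $K_4$

We reduce from the following *grid domination problem*. An instance consists of a finite set $\Gamma\subset\mathbb Z^2$ and an integer $K$. Two points are adjacent if their Euclidean distance is one. A point is red if its coordinate sum is even, and blue otherwise. The question is whether one can choose at most $K$ red points of $\Gamma$ so that every blue point of $\Gamma$ is adjacent to a chosen point. Its hardness follows by a standard drawing argument (compare Clark, Colbourn and Johnson [4]).

**Lemma 4.1.** *The grid domination problem is $\mathcal{NP}$-hard, even if the coordinates are written in unary.*

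*Proof.* Vertex cover is $\mathcal{NP}$-hard on planar graphs of maximum degree three (Garey and Johnson [6]). Such a graph $G_0$ can be drawn in polynomial time in a grid of polynomial size, with the vertices at grid points and the edges along internally disjoint grid paths (Tamassia and Tollis [15]).

Enlarge the drawing by the factor 8. In each edge choose one enlarged unit segment $p_0,\dots,p_8$, and replace $p_4$ by $p_3+\nu,\ p_4+\nu,\ p_5+\nu$, where $\nu$ is a unit vector orthogonal to the segment. Let $\Gamma$ be the set of integer points of the new drawing. Two points of $\Gamma$ are adjacent only if they are consecutive on an edge of the drawing.

The vertices of $G_0$ are red, and each edge $e$ has become a path of length $4q_e+2$ for some integer $q_e$. Every blue point has exactly two neighbours, so we may regard it as an edge between two red points. The resulting graph arises from $G_0$ by subdividing each edge $e$ exactly $2q_e$ times, and its vertex covers are the solutions of the grid domination problem. Subdividing an edge twice raises the size of a minimum vertex cover by exactly one. Hence the two optimal values differ by $\sum_e q_e$. □

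Our network will be a cycle with two diameters. The distances from a vertex of the cycle to the points of a diameter do not change when the vertex is reflected in that diameter. The two reflections generate a rotation, which we use to lay out the rows of the grid around the cycle.

Fix a connected graph $H$ with $n_H$ vertices that contains a subdivision of $K_4$, and let $(\Gamma,K)$ be given. Apply the map $(p,q)\mapsto(p+q,p-q)$ and then a translation by even numbers. Now the red points have the form $(i,2k)$ with $i$ even, and the blue points have the form $(i',2l+1)$ with $i'$ odd. These two points are adjacent if and only if

$$|i-i'|=1\quad\text{and}\quad l\in\{k-1,k\}. \tag{4}$$

We may assume that all coordinates lie in $\{2,\dots,a-1\}$, where $a\ge2n_H$ is even and polynomially bounded. Put $M=a^2$ and $L=M(M-1)$.

**The network.** Take a cycle of length $2M$ with a vertex $[\theta]$ for every even residue $\theta$ modulo $2M$, so that all its edges have length 2. For $b\in\{0,1\}$ add a path $P_b$ of length $M$ from $[ba]$ to $[ba+M]$. Let $y_b(t)$ be the position on $P_b$ at distance $t$ from $[ba]$. Place a vertex at $y_b(t)$ for every even $t$. The points of $\Gamma$ are represented as follows.

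- A blue point $(i',2l+1)$ becomes an additional *blue vertex* $y_b(la+i')$, where $b=l\bmod 2$.
- A red point $(i,2k)$ is represented by the *red vertex* $[\theta+M]$, where
$$\theta=\begin{cases}ka+i&\text{if $k$ is even,}\\ -\big((k-1)a+i\big)&\text{if $k$ is odd.}\end{cases}$$

Different points receive different vertices. The ends $[0],[a],[M],[a+M]$ of the two paths alternate on the cycle. Hence the network is a subdivision of $K_4$, and each of its six subdivided edges consists of at least $a/2$ edges.

**Distances.** Each path $P_b$ is as long as half of the cycle, so it does not shorten any distance between cycle vertices. Let $\|\theta\|\in[0,M]$ be the distance from $\theta$ to the nearest multiple of $2M$, and put $s=\|\theta-ba\|$. The vertex $[\theta+M]$ has distance $M-s$ from $[ba]$ and distance $s$ from $[ba+M]$. Therefore

$$d\big([\theta+M],y_b(t)\big)=\min\{M-s+t,\ s+M-t\}=M-\big|\,t-\|\theta-ba\|\,\big|. \tag{5}$$

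For a red point $(i,2k)$, the definition of $\theta$ gives $\|\theta-ba\|=k_ba+i$, where $k_b$ is the element of $\{k-1,k\}$ with the parity of $b$. So its distance to the blue vertex of $(i',2l+1)$, with $b=l\bmod2$, is

$$M-|(l-k_b)a+i'-i|.$$

Here $l-k_b$ is even and $|i'-i|<a$. The distance thus equals $M-1$ if and only if (4) holds. Moreover, (5) shows that every cycle vertex has distance at most $M-1$ from every blue vertex, since $t$ is odd for blue vertices.

**Extension to $H$.** Choose a subdivision of $K_4$ in $H$. Each of its six paths has fewer than $n_H\le a/2$ edges, so further subdivision turns it into the network above. Give all remaining edges of $H$ the length $2M$. The result is a subdivision $G$ of $H$.

By (5), all distances in the original network are at most $3M/2$, so they are not changed. Every additional vertex has distance at least $2M$ from the cycle. All distances in $G$ are at most $4n_HM<L$.

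**Weights.** Let $w_v=M-1$ for the cycle vertices and $w_v=1$ for all other vertices. Let $u_v=1$ for the red vertices and $u_v=0$ otherwise. Finally, let $c_v=1$ for all $v$, and $B=K$.

Every vertex that is not blue has distance at least $M$ from some cycle vertex. For the vertices $y_b(t)$ with even $t$ this follows from (5), and for the others it is clear. All these vertices are therefore anti-dominated for the threshold $L$ without any modification.

A vertex of weight 1 anti-dominates no vertex. A cycle vertex has modified weight at most $M$, and its distance from a blue vertex is at most $M-1$. Hence a blue vertex is anti-dominated if and only if $\delta_v=1$ for a red vertex $v$ that represents one of its neighbours in $\Gamma$.

Consequently, if a feasible $\delta$ satisfies $z(w+\delta)\ge L$, then the at most $K$ red vertices with $\delta_v=1$ solve the grid domination problem. Conversely, the characteristic vector of a solution of the grid domination problem is such a $\delta$. All numbers in the construction are polynomially bounded. We have proved:

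**Theorem 4.2.** *Let $H$ be a fixed connected graph of treewidth at least three. Then Down1Center is strongly $\mathcal{NP}$-hard on the subdivisions of $H$, even if $c_v=1$ and $u_v\in\{0,1\}$ for all $v$. For $H=K_4$, edge lengths 1 and 2 suffice.*

### 4.2 A polynomial algorithm for treewidth two

Let $G$ have treewidth at most two. We first solve the covering problem for an arbitrary nonempty set $\Sigma$ of sites with costs $\kappa\ge0$.

Let $\mathcal X$ be the family of all nonempty intervals of the cyclic orders of Theorem 3.6, including $V$. A *split* of $X\in\mathcal X$ is a partition into nonempty sets $X_1,X_2$ such that $X$, $X_1$ and $X_2$ are intervals of the same order. There are $\mathcal O(n^3)$ intervals and $\mathcal O(n^4)$ splits altogether. Intervals of different orders that are equal as sets are identified. This takes $\mathcal O(n^4)$ time by radix sorting their characteristic vectors.

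For $X\in\mathcal X$ and $J\subseteq\Sigma$ with $|J|\le2$ we define a value $F(X,J)$. One should think of $J$ as a set of sites that have already been paid for. In order of increasing $|X|$, let $F(X,J)$ be the smallest of the following numbers, or $\infty$ if there are none:

1. $\kappa(\{\sigma\}\setminus J)$, where $\sigma\in\Sigma$ covers every vertex of $X$;
2. $\kappa(W\setminus J)+F(X_1,J_1)+F(X_2,J_2)$, where $X_1,X_2$ is a split of $X$, the sets $J_1,J_2\subseteq\Sigma$ have at most two elements each, and $W=J\cup J_1\cup J_2$ has at most three elements.

**Lemma 4.3.** *$F(V,\emptyset)$ is the minimum cost of a cover $S\subseteq\Sigma$.*

*Proof.* If $F(X,J)$ is finite, then there is a set $S'$ with $\kappa(S')\le F(X,J)$ such that $S'\cup J$ covers $X$. For the first rule take $S'=\{\sigma\}\setminus J$. For the second rule take the union of $W\setminus J$ and the two sets obtained inductively for $(X_1,J_1)$ and $(X_2,J_2)$. Hence $F(V,\emptyset)$ is at least the minimum cost of a cover.

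For the converse let $S$ be a cover, and take the map $\varphi$ and the tree of Theorem 3.6. For a node $X$ put

$$\partial X=\varphi(X)\cap\varphi(V\setminus X),\qquad X^\circ=\varphi(X)\setminus\varphi(V\setminus X).$$

We show by induction that $F(X,\partial X)\le\kappa(X^\circ)$. For a leaf this follows from the first rule.

Let $X$ have the children $X_1$ and $X_2$, and put $W=\partial X\cup\partial X_1\cup\partial X_2$. Then $W$ consists of the sites that $\varphi$ uses on at least two of the sets $X_1$, $X_2$ and $V\setminus X$. Each such site belongs to at least two of $\partial X,\partial X_1,\partial X_2$. These three sets have at most two elements each, so $|W|\le3$. Furthermore, $X^\circ$ is the disjoint union of $W\setminus\partial X$, $X_1^\circ$ and $X_2^\circ$. The second rule now gives

$$F(X,\partial X)\le\kappa(W\setminus\partial X)+\kappa(X_1^\circ)+\kappa(X_2^\circ)=\kappa(X^\circ).$$

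At the root we obtain $F(V,\emptyset)\le\kappa(S)$. □

For each split there are $\mathcal O(|\Sigma|^3)$ choices of $(J,J_1,J_2)$, and the first half of the proof shows how to recover an optimal cover. This gives the following result.

**Theorem 4.4.** *On graphs of treewidth at most two, the covering problem can be solved with $\mathcal O(n^4|\Sigma|^3)$ arithmetic operations.*

In particular, a smallest radius certificate in the sense of [5] can be found in $\mathcal O(n^7)$ time on these graphs.

Let $L^*>0$ be the optimal value of Down1Center. By Lemma 2.1 and Theorem 4.4, $\mathcal O(n^{10})$ operations suffice to decide whether a rational number $L>0$ satisfies $L\le L^*$, and in that case to find a feasible $\delta$ with $z(w+\delta)\ge L$. All numbers that occur have polynomial encoding length.

It remains to determine $L^*$ exactly. Let $S\subseteq\Sigma(L^*)$ be a cover with $\kappa_{L^*}(S)\le B$, and suppose that $L^*$ is not an integer. Then $L^*$ differs from all numbers $w_vr$ and $(w_v+u_v)r$. For all $L$ close to $L^*$ we therefore have $S\subseteq\Sigma(L)$ and $\kappa_L(S)=\alpha L-\beta$, where

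$$\alpha=\sum\frac{c_v}{r},\qquad\beta=\sum c_vw_v,$$

and both sums run over the sites $(v,r)\in S$ with $w_vr<L^*$. The maximality of $L^*$ implies $\alpha>0$ and $L^*=(B+\beta)/\alpha$.

So in every case $L^*$ is rational with denominator at most $q=n^2c_{\max}d_{\max}^{\,n^2}$, where $c_{\max}$ is the largest cost and $d_{\max}$ is the largest distance. Also $L^*\le d_{\max}\max_v(w_v+u_v)$. Polynomially many bisection steps locate $L^*$ in an interval of length less than $1/(2q^2)$. It is the only rational number with denominator at most $q$ in this interval, and continued fractions recover it in polynomial time (see [10, Section 5.1]). One more run of the dynamic program yields an optimal modification.

**Theorem 4.5.** *Down1Center can be solved in polynomial time on graphs of treewidth at most two.*

A class that is closed under subdivision and contains a graph $H$ of treewidth at least three contains all subdivisions of $H$. Hence Theorems 4.2 and 4.5 together prove Theorem 1.1.

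## 5 The inverse 1-center problem with variable vertex weights

In the problem Inv1Center we are given a vertex $x_0$ and bounds $0<w_v^-\le w_v\le w_v^+$. We look for weights $w'$ within these bounds for which $x_0$ is a vertex 1-center and $\sum_v c_v|w'_v-w_v|$ is minimum. The vertex $x_0$ is a 1-center for $w'$ if and only if there is an $L>0$ with

$$w'_v\,d(v,x_0)\le L\ \text{ for all }v\qquad\text{and}\qquad z(w')\ge L. \tag{6}$$

We use the conventions $L/0=\infty$ and $L/\infty=0$.

First let $L$ be fixed, and put $b_v=\min\{w_v^+,L/d(v,x_0)\}$. If $b_v<w_v^-$ for some $v$, then (6) cannot be satisfied. Otherwise every weight above $b_v$ has to be lowered. No weight needs to end below $\min\{w_v,b_v\}$, because raising it to this value preserves (6) and reduces the cost. What remains is the problem of Lemma 2.1 with the weights $\min\{w_v,b_v\}$, which may be raised up to $b_v$. That lemma does not use integrality of the weights. So for treewidth at most two, Theorem 4.4 solves the problem for fixed $L$.

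Next we show that it suffices to try the $\mathcal O(n^2)$ values in

$$\Lambda=\{\omega\, d(v,x)\mid v\ne x,\ \omega\in\{w_v^-,w_v,w_v^+\}\}.$$

Let $w'$ be optimal and $L_0=z(w')$. Let $r_v$ be the smallest distance from $v$ to a vertex $x$ with $w'_vd(v,x)\ge L_0$, or $\infty$ if there is no such vertex. Then $r_v\ge d(v,x_0)$ by (6). For any $L>0$, all weights $w''$ with

$$\max\{w_v^-,L/r_v\}\le w''_v\le\min\{w_v^+,L/d(v,x_0)\}\qquad(v\in V)$$

satisfy (6), and for $L=L_0$ the vector $w'$ is among them. Such weights exist exactly for

$$\max_v w_v^-d(v,x_0)\le L\le\min_v w_v^+r_v,$$

and both ends of this interval belong to $\Lambda$. On this interval the cheapest choice of $w''$ costs

$$\sum_v c_v\max\{0,\ L/r_v-w_v,\ w_v-L/d(v,x_0)\}.$$

This function of $L$ is piecewise linear with breakpoints in $\Lambda$. It therefore attains its minimum at a value in $\Lambda$.

For hardness, take the instance of Subsection 4.1 with $w^-=w$, $w^+=w+u$ and $x_0=[0]$. The opposite vertex $[M]$ is not red, so its weighted distance to $x_0$ is always $L=M(M-1)$. Every other cycle vertex has weighted distance at most $M(M-2)$ to $x_0$, and every vertex of weight 1 has weighted distance less than $L$. Hence $x_0$ is a 1-center for $w'$ if and only if $z(w')\ge L$. By Subsection 4.1, this can be achieved at cost at most $K$ if and only if the grid domination instance has a solution. We obtain:

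**Theorem 5.1.** *Let $\mathcal G$ be a class of connected graphs that is closed under subdividing edges. If every graph in $\mathcal G$ has treewidth at most two, then Inv1Center can be solved in polynomial time on $\mathcal G$. Otherwise it is strongly $\mathcal{NP}$-hard on $\mathcal G$.*

## 6 Conclusion

For classes of networks that are closed under subdivision, and assuming $\mathcal P\ne\mathcal{NP}$, the graph $K_4$ is the only obstruction to downgrading the vertex 1-center in polynomial time. Without a subdivision of $K_4$, farthest-site Voronoi diagrams can be taken apart by cuts through two cells each. With it, a cycle and two diameters can already simulate a grid. The inverse problem with variable vertex weights has the same boundary.

The degree of our polynomial bound is high, and faster algorithms for series-parallel networks would be of interest. Our results also leave open the classes that are not closed under subdivision, and the absolute version, in which the center may lie in the interior of an edge.
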